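# The Price of Orthogonality in Product Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Product quantization (PQ) approximates a vector in $\mathbb R^{mr}$ by a sum of $m$ codewords from mutually orthogonal $r$-dimensional subspaces. Additive quantization drops this constraint and is more accurate, but much harder to encode. We determine which part of the constraint causes the loss, for Gaussian data and large codebooks. For isotropic data, orthogonality costs nothing: arbitrary $r$-dimensional subspaces, with arbitrary codebooks and exhaustive encoding, asymptotically do no better than PQ, uniformly in $m$. One more dimension per codebook removes the whole gap to Shannon's bound, and still allows exact encoding within a logarithmic factor of the cost of PQ. For strongly anisotropic data, oblique $r$-dimensional subspaces already suffice. The lower bound comes from an identity that splits the error of an oblique quantizer into one term per subspace. For lattices, this identity gives a sharp transference inequality in every dimension.

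## 1. Introduction

Large collections of feature vectors are usually searched in compressed form. Each vector is replaced by a sum $c_1+\dots+c_m$, where $c_j$ comes from a codebook $\mathcal C_j$ of at most $h$ points, and distances are read from small tables. In PQ [14] and its optimized versions [10, 18], the codebooks lie in orthogonal subspaces. The error is then a sum of $m$ K-means costs, and encoding is easy. Additive quantization (AQ) [4] places no restriction on the codebooks. Its error is lower in practice, but encoding becomes a hard combinatorial problem.

Mukherjee, Ravi, Peng and Singh [17] point out that the literature disagrees about whether orthogonality is desirable, and that little theory explains the experiments. They ask how much accuracy can be gained without the cost of AQ, and they develop a spectral method for the orthogonal model. We study the question underneath theirs: what does the orthogonal model give up?

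**Scope of this paper.** Throughout, $d=mr$. PQ makes two separate demands: each codebook spans only $r$ dimensions, and the spans are orthogonal. For a random $x\in\mathbb R^d$, define

$$
D_s(m,h)=\inf\ \mathbb E\,\operatorname{dist}^2(x,\ \mathcal C_1+\dots+\mathcal C_m),\tag{1}
$$

over codebooks that each span at most $s$ dimensions. Let $D_\perp(m,h)$ be the infimum over codebooks in mutually orthogonal $r$-dimensional subspaces. Thus $D_\perp$ is optimized PQ, $D_r$ removes only orthogonality, and $D_d$ is AQ. The encoder always finds the nearest codeword.

For $x\sim\mathcal N(0,I_d)$, Shannon's bound gives $D_s\ge d\,h^{-2/r}$. Zador's theorem gives $D_\perp\sim\gamma_r\,d\,h^{-2/r}$ as $h\to\infty$, with a constant $\gamma_r>1$; for example, $\gamma_1\approx2.72$. One might expect oblique subspaces to recover much of this factor. Already for $r=1$ they generate every lattice, including those with nearly spherical cells.

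**Our contributions.** The **main result** is that, for isotropic Gaussian data and every $r\ge1$,

$$
\lim_{h\to\infty}\ \inf_{m}\ \frac{D_s(m,h)}{d\,h^{-2/r}}=
\begin{cases}\gamma_r,& s=r,\\ 1,& s\ge r+1.\end{cases}\tag{2}
$$

More precisely:

a) Removing orthogonality gains nothing in the limit, whatever the number and position of the subspaces (Theorem 3.5). For fixed subspaces, we prove a lower bound for every data distribution with a density (Theorem 3.4).

b) For lattices, the underlying inequality is non-asymptotic and sharp (Theorem 3.1 and Corollary 3.2).

c) The second case of (2) is attained when consecutive codebooks share one coordinate. Exact encoding then takes $O(dh+mh\log h)$ operations, against $O(dh)$ for PQ (Theorem 4.2).

d) Isotropy is essential in a). For a sufficiently ill-conditioned covariance, oblique $r$-dimensional subspaces come arbitrarily close to the bound obtained in c) (Theorem 4.3).

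**Background and Related Work.** The optimality of the Karhunen–Loève transform for Gaussian transform coding is classical [13, 11]. Liberty, Padaki and Ingber [16] recently proved that the eigenbasis is also the best *orthogonal* basis for PQ. Shevchenko et al. [19] determine the best linear decoders for encoders that take signs of linear forms. Lei et al. [15] observe that learned transforms followed by rounding fail to produce good cell shapes. In these settings each coordinate or block is quantized separately. We know of no earlier sharp bound for oblique subspaces with an unrestricted encoder.

At equal cell volume, shearing a product lattice does improve it [1]. So our lower bound cannot follow from cell shapes alone. Our lattice inequality is a converse to Babai's nearest-plane bound [3]. Like the transference theorems of [6], it relates a lattice to its dual.

Unrestricted additive codes [21] and trellis codes [22] are known to approach the rate-distortion bound. Sharing coordinates between codebooks and encoding by dynamic programming is the idea of tree quantization [5]. The constant in Section 4 is Zador's random coding constant [23]. What is new in that section is that a single extra dimension, or anisotropy alone, is enough to reach it.

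## 2. A model for oblique subspaces

### 2.1. Preliminaries

We write $\delta=h^{-1/r}$. Vectors in $\mathbb R^d$ are split into $m$ blocks of length $r$, and $u_j=E_j^Tu$ denotes block $j$. Entropy and mutual information, in nats, are written $\mathsf H$ and $\mathsf I$. We use four published results.

**(Z) Zador's theorem** [23; 12, Theorem 6.2]. Let $Q_r$ be the largest constant such that, for all $n$, any $n$ points have mean squared distance at least $Q_rn^{-2/r}$ from a uniform point of $[0,1]^r$. For a density $f$ on $\mathbb R^r$, put

$$Z(f)=Q_r\Big(\int f^{r/(r+2)}\Big)^{(r+2)/r}.$$

If $f$ has a finite moment of order greater than two, its optimal $h$-means cost is $(Z(f)+o(1))\delta^2$. We define $\gamma_r=Z(\phi)/r$, where $\phi$ is the standard Gaussian density.

**(S) Shannon's bound** [8]. If $x\sim\mathcal N(0,I_n)$ and $\hat x$ is a function of $Y$, then $\mathsf I(x;Y)\ge\frac n2\log\big(n/\mathbb E|x-\hat x|^2\big)$.

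**(T) Talagrand's transport inequality** [20], applied conditionally on $Y$. If $x$ is standard Gaussian, then on an enlarged probability space there is a standard Gaussian $x'$, independent of $Y$, with $\mathbb E|x-x'|^2\le2\,\mathsf I(x;Y)$.

**(B) The Gaussian Hölder inequality** [7, Theorem 1]. Let $v$ be a centered Gaussian vector whose covariance satisfies $\Omega\preceq\kappa\operatorname{diag}(\Omega_{jj})$. Then $\mathbb E\prod_jf_j(v_j)\le\prod_j(\mathbb Ef_j(v_j)^\kappa)^{1/\kappa}$ for all $f_j\ge0$. Take $f_j^\kappa$ to be the density of the law of $v_j$ given $Y$ with respect to the law of $v_j$. The variational formula for relative entropy then gives

$$\sum_j\mathsf I(v_j;Y)\le\kappa\,\mathsf I(v;Y).$$

**Coordinates.** A codebook of dimension at most $r$ has the form $\mathcal C_j=A_jK_j$, with $A_j\in\mathbb R^{d\times r}$ and $K_j\subset\mathbb R^r$. The distortion is continuous in $A=[A_1\cdots A_m]$, so we may assume that $A$ is invertible. Set $K=K_1\times\dots\times K_m$, $u=A^{-1}x$ and $N=(A^TA)^{-1}$. Then

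$$
\operatorname{dist}^2(x,AK)=F_N(u):=\min_{k\in K}\,(u-k)^TN^{-1}(u-k).
$$

Let $V_j$ be the range of $A_j$. The rows in block $j$ of $A^{-1}$ span the *dual subspace* $U_j=(\sum_{i\ne j}V_i)^\perp$, and their Gram matrix is $N_{jj}$. We are free to change basis within each block. If we arrange that $N_{jj}=I$, then $u_j$ represents the orthogonal projection of $x$ on $U_j$.

### 2.2. Splitting the error

For orthogonal subspaces, $N$ is block diagonal and $F_N$ splits over the blocks. This is the starting point of [17]. In general, we obtain a splitting by deforming the metric.

Let $K$ be a finite product set or $\mathbb Z^d$. For $t\ge0$ put $N_t=N+tI$. Let $k^t(u)$ be the lexicographically first minimizer in $F_{N_t}(u)$, and define

$$w^t(u)=N_t^{-1}\big(u-k^t(u)\big).$$

**Lemma 2.1.** *For every $u$,*

$$F_N(u)=\sum_{j=1}^m\int_0^\infty|w_j^t(u)|^2\,dt.$$

*Proof.* On a bounded interval, $t\mapsto F_{N_t}(u)$ is the minimum of finitely many smooth functions. It is therefore absolutely continuous, with derivative $-|w^t(u)|^2$ almost everywhere. It tends to zero as $t\to\infty$. □

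The next lemma shows that, along suitable slices, $w_j^t$ is the error of an ordinary $r$-dimensional quantizer.

**Lemma 2.2.** *Fix $u,t,j$. There is a map $y:K_j\to\mathbb R^r$ such that, at every point $u+N_tE_j\zeta$ with $\zeta\in\mathbb R^r$,*

$$w_j^t=\zeta-y(k_j^t).$$

*Proof.* At this point the cost of $k$ is

$$(u-k)^TN_t^{-1}(u-k)+2\zeta^T(u_j-k_j)+\zeta^T(N_t)_{jj}\,\zeta .$$

The ranking of the codewords with a given block $k_j$ does not depend on $\zeta$. Hence, on the slice, $k_j^t$ determines all of $k^t$. Finally, $w^t=N_t^{-1}(u-k^t)+E_j\zeta$. □

## 3. Asking only for independent subspaces

We begin with uniform scalar codebooks, where the argument has no error terms, and then turn to the general case.

### 3.1. The lattice case

For a full-rank lattice $\Lambda\subset\mathbb R^d$, let $\operatorname{mse}(\Lambda)=\mathbb E\operatorname{dist}^2(x,\Lambda)$, where $x$ is uniform on $\mathbb R^d/\Lambda$.

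**Theorem 3.1.** *Let $a_1,\dots,a_d$ be any basis of $\Lambda$, with dual basis $b_1,\dots,b_d$. Then*

$$
\operatorname{mse}(\Lambda)\ \ge\ \frac1{12}\sum_{j=1}^d\frac1{|b_j|^2}\ =\ \frac1{12}\sum_{j=1}^d\operatorname{dist}^2\big(a_j,\operatorname{span}\{a_i:i\ne j\}\big),
$$

*with equality if and only if the basis is orthogonal.*

*Proof.* Take $r=1$, $K=\mathbb Z^d$ and $u$ uniform on the torus, so that $N_{jj}=|b_j|^2$. Fix $t$ and $j$. The function $w^t$ is periodic and $u-k^t$ is bounded.

As $\zeta$ runs over $[0,\ell]$ in Lemma 2.2, coordinate $j$ of the point moves by $(N_{jj}+t)\ell$. So $k_j^t$ takes at most $(N_{jj}+t)\ell+O(1)$ values. For a Borel set $S$ and each of these values, the $\zeta$ with $w_j^t\in S$ have measure at most $|S|$. Average over $u$, use translation invariance, and let $\ell\to\infty$. This gives

$$\mathbb P(w_j^t\in S)\le(N_{jj}+t)\,|S|.$$

A variable with density at most $c$ has second moment at least $1/(12c^2)$. Equality holds only for the uniform law on $[-\frac1{2c},\frac1{2c}]$. By Lemma 2.1,

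$$\operatorname{mse}(\Lambda)\ge\sum_j\int_0^\infty\frac{dt}{12(N_{jj}+t)^2}=\sum_j\frac1{12N_{jj}}.$$

An orthogonal basis clearly gives equality. Conversely, equality implies that, for some $t$, we have $|w^t_j|\le1/(2(N_t)_{jj})$ almost surely for all $j$. The vector $u-k^t=N_tw^t$ is uniform on a set of volume one. It now lies in a parallelepiped of volume $\det N_t/\prod_j(N_t)_{jj}$. By the equality case of Hadamard's inequality, $N_t$ is diagonal. □

Replacing $i\ne j$ by $i<j$ in Theorem 3.1 gives Babai's *upper* bound on $\operatorname{mse}(\Lambda)$.

**Corollary 3.2.** *Let $\lambda_1^*,\dots,\lambda_d^*$ be the successive minima of the dual lattice. Then*

$$\operatorname{mse}(\Lambda)\ge\frac1{12}\sum_j(\lambda_j^*)^{-2},$$

*with equality exactly when $\Lambda$ has an orthogonal basis.*

*Proof.* Choose independent dual vectors $b_j$ of lengths $\lambda_j^*$. The lattice $\Lambda'=\{x:b_j^Tx\in\mathbb Z\text{ for all }j\}$ contains $\Lambda$. Hence $\operatorname{mse}(\Lambda)\ge\operatorname{mse}(\Lambda')$, strictly unless $\Lambda=\Lambda'$. Apply Theorem 3.1 to $\Lambda'$. □

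In comparison, the usual volume argument gives only $\frac d{2\pi e}\prod_j(\lambda_j^*)^{-2/d}$. The ratio between $\frac1{12}$ and $\frac1{2\pi e}$ is the full space-filling gain of 1.53 dB.

### 3.2. General codebooks: subspaces fixed

We now replace translation invariance by approximate invariance under small shifts.

**Lemma 3.3.** *Suppose $N_{jj}=I$ and $|K_j|\le h$ for all $j$, and let $u$ be any random vector. Let $a\ge1$, let $b$ be a positive integer with $b^2\ge ra^3\|N\|$, and put $\ell=ab\delta$. Let $\omega_j$ be the supremum, over $t\ge0$ and $\zeta\in[-\ell/2,\ell/2]^r$, of the total variation distance between the laws of $u$ and $u+N_tE_j\zeta/(1+t)$. Then there are functions $\rho_j\ge0$ on $\mathbb R^r$, with $\int\rho_j\le(1+1/a)^r$, such that*

$$
\Big(1+\frac1a\Big)\frac{\mathbb EF_N(u)}{\delta^2}\ \ge\ \sum_j\big[\mathbb E\psi_j(u_j)-ra^2\omega_j\big],\qquad\psi_j=Q_r(\rho_j+a^{-r})^{-2/r}.
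$$

*Proof.* Let $n_j(v)$ count the points of $K_j$ in the closed cube with center $v$ and side $(1+1/a)\ell$. Put $\rho_j=n_j/(ab)^r$. Its integral is at most $(1+1/a)^r$, since $h\delta^r=1$.

Divide $[-\ell/2,\ell/2]^r$ into $b^r$ equal cubes. Every point of it has squared distance at most $M=ra^2\delta^2/4$ from one of their centers. Fix $t$ and define

$$
\varphi_j(u)=\begin{cases}\min\{M,\ (1+t)^2|w_j^t(u)|^2\},&\text{if }|u_j-k_j^t(u)|\le b\delta/2,\\ M,&\text{otherwise.}\end{cases}
$$

The point $u+N_tE_j\zeta/(1+t)$ has block $j$ equal to $u_j+\zeta$. When the first case applies at this point, $k_j^t$ is one of the points counted by $n_j(u_j)$. By Lemma 2.2, the value of $\varphi_j$ there is at least the squared distance from $\zeta$ to a set that does not depend on $\zeta$. This set consists of the $b^r$ centers and at most $n_j(u_j)$ further points. The average of $\varphi_j$ over $\zeta$ is therefore at least

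$$Q_r\ell^2(n_j(u_j)+b^r)^{-2/r}=\delta^2\psi_j(u_j).$$

Since $0\le\varphi_j\le M$, we obtain

$$\mathbb E\varphi_j(u)\ge\delta^2\,\mathbb E\psi_j(u_j)-M\omega_j.\tag{3}$$

In the other direction, $\varphi_j\le(1+t)^2|w_j^t|^2+(ra^2/b^2)\,|u_j-k_j^t|^2$. Because $N_t\succeq(1+t/\|N\|)N$,

$$|u-k^t|^2\le(\|N\|+t)F_{N_t}(u)\le\|N\|F_N(u).$$

Thus $\sum_j\varphi_j\le(1+t)^2|w^t|^2+F_N/a$. Combine this with (3), integrate against $(1+t)^{-2}dt$, and apply Lemma 2.1. □

Note that $0\le\psi_j\le Q_ra^2$. Let $S$ be the centered cube of side $\sqrt a$ in $\mathbb R^r$. For any density $f$, Hölder's inequality on $S$ gives

$$
\int f\psi_j\ \ge\ Z_a(f):=Q_r\Big(\int_Sf^{r/(r+2)}\Big)^{(r+2)/r}\big((1+1/a)^r+a^{-r/2}\big)^{-2/r}.\tag{4}
$$

Translating $S$ shows that the same bound $Z_a(f)$ holds for every translate of $f$. Also, $Z_a(f)\to Z(f)$ as $a\to\infty$.

**Theorem 3.4.** *Let $x$ have a density, and fix a decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_m$ into $r$-dimensional subspaces. Let $f_j$ be the density of the orthogonal projection of $x$ on $U_j$. For any codebooks $\mathcal C_j\subset V_j$ of at most $h$ points,*

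$$\liminf_{h\to\infty}\ h^{2/r}\,\mathbb E\operatorname{dist}^2(x,\mathcal C_1+\dots+\mathcal C_m)\ \ge\ \sum_jZ(f_j).$$

*Proof.* Normalize so that $N_{jj}=I$, and fix $a$ and $b$. The shifts in Lemma 3.3 tend to zero uniformly in $t$. Translation is continuous in $L^1$, so $\omega_j\to0$. Use (4) and let $a\to\infty$. □

So the decomposition into K-means costs survives as an asymptotic inequality, provided that the data are projected on the dual subspaces.

### 3.3. General codebooks: subspaces free

**Theorem 3.5.** *For $x\sim\mathcal N(0,I_{mr})$ and every fixed $r$,*

$$\lim_{h\to\infty}\ \sup_{m\ge1}\ \frac{D_\perp(m,h)}{D_r(m,h)}=1.$$

Now $m$ and $N$ may vary arbitrarily with $h$, while Lemma 3.3 needs control of the spectrum of $N$. We show that a good quantizer has few large eigenvalues, and that its component in their eigenspace carries little information about the rest of the data.

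*Proof.* We have $D_r\le D_\perp$, and $D_\perp/m$ is the optimal $h$-means cost of $\phi$. By (Z), it suffices to consider a sequence of quantizers $\hat x=Ak$, with $h\to\infty$ and error $e=x-\hat x$, for which $\mathbb E|e|^2/(m\delta^2)$ is bounded and converges. We must show that its limit is at least $Z(\phi)$.

Fix $\eta\in(0,\frac12)$. Constants $C$ depend only on $r$, $\eta$ and the bound on this ratio. Inequalities are asserted for all sufficiently large $h$. We never use that $k$ is the nearest codeword, or that it is a function of $x$.

For a random $y\in\mathbb R^r$, let $\mathsf H_0(y)=\mathsf H(\lfloor y\rfloor)$, with the floor taken coordinatewise. We use three elementary facts:

- $\mathsf H_0(y+y')\le\mathsf H_0(y)+\mathsf H_0(y')+C$, and likewise for conditional entropies.
- $\mathsf H_0(y)\le C(1+\mathbb E|y|^2)$.
- For Gaussian $y$, a bound on $\mathsf H_0(y)$ bounds the covariance.

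**Step 1: normalization.** We may assume $\mathbb E\hat x\hat x^T\preceq I$. Indeed, along an eigenvector with eigenvalue $t^2>1$, the mean squared error is $1-2\theta t+t^2$ with $|\theta|\le1$. Dividing this component of $\hat x$ by $t$ does not increase the error, and it keeps $A$ invertible.

By (S), $\mathsf H(k)\ge m\log h-C_1m$ for a constant $C_1$. Repeatedly delete a block whose mutual information with the other remaining blocks exceeds $C_1/\eta$. By the chain rule, $\mathsf H(k)$ is at most $m\log h$ minus the sum of these informations. So at most $\eta m$ blocks are deleted.

Project $x$ and $\hat x$ on the orthogonal complement of the deleted subspaces. This gives a system of the same form, with at least $(1-\eta)m$ blocks and no larger error. Since $\eta$ is arbitrary, it suffices to prove the lower bound for this system, for which we keep the same notation.

Choose each $A_j$ with orthonormal columns. Then $k_j$ differs from $A_j^T\hat x$ by a function of the other blocks $k_{-j}$, and $\mathbb E|A_j^T\hat x|^2\le r$. Hence

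$$\mathsf H_0(k_j)\le\mathsf I(k_j;k_{-j})+\mathsf H(\lfloor k_j\rfloor\mid k_{-j})\le C\quad\text{for every }j.\tag{5}$$

After a rotation of $x$, we have $A=N^{-1/2}$ and $(N^{-1})_{jj}=I$. Passing to a subsequence, the empirical distribution of the eigenvalues of $N$ converges weakly to a probability measure $\mu$ on $[0,\infty]$. Put $p(L)=\mu((L,\infty])$. All thresholds $L,L'$ below are at least one and are not atoms of $\mu$.

**Step 2: a logarithmic moment.** Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $N$. The estimate $\lambda_i^{-1/2}v_i^T\lfloor k\rfloor$ of $v_i^Tx$ has mean squared error at most $\alpha_i/\min(\lambda_i,\delta^{-2})$, where

$$\alpha_i=2\delta^{-2}\,\mathbb E(v_i^Te)^2+2\,\mathbb E\big(v_i^T(k-\lfloor k\rfloor)\big)^2,\qquad\sum_i\alpha_i\le Cm.$$

By (S), $\log_+\min(\lambda_i,\delta^{-2})\le2\,\mathsf I(v_i^Tx;\lfloor k\rfloor)+\alpha_i$. The variables $v_i^Tx$ are independent, so these informations sum to at most $\mathsf H(\lfloor k\rfloor)\le Cm$. Therefore $\int\log_+\lambda\,d\mu<\infty$. In particular $\mu(\{\infty\})=0$, and

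$$\iota(L):=p(L)\log\frac{3L}{p(L)}\longrightarrow0\quad\text{as }L\to\infty.\tag{6}$$

Here $\iota(L)=0$ when $p(L)=0$.

**Step 3: the information in the large eigenspaces.** Let $\Pi$ be the spectral projector of $N$ for the eigenvalues above $L$. Let $n$ be its rank and let $\bar\Pi=I-\Pi$. With an independent standard Gaussian $z$, put $\sigma=\Pi(k+\delta z)$. Then

$$k=N^{1/2}\bar\Pi(x-e)+\sigma-\delta\Pi z.\tag{7}$$

We claim that

$$\limsup_{h\to\infty}\ \frac{n+\mathsf I(\bar\Pi x;\sigma,\Pi x)}m\le C\iota(L).\tag{8}$$

The numerator vanishes when $n=0$, so assume $n\ge1$. Let the columns of $W\in\mathbb R^{d\times n}$ be an orthonormal basis of the range of $\Pi$. By Cauchy–Binet, some set $R$ of $n$ rows satisfies $\det(W_R)^2\ge\binom dn^{-1}\ge(n/3d)^n$.

By (5), $\mathsf H(\lfloor k_R\rfloor)\le Cn$. Also $\mathbb E|\sigma-\lfloor k\rfloor|^2\le CLd$, because $\bar\Pi k=N^{1/2}\bar\Pi\hat x$. Conditioning on $\lfloor k_R\rfloor$ shows that the differential entropy of $\sigma_R$ is at most $Cn+\frac n2\log(CLd/n)$. Since $\sigma_R=W_RW^T\sigma$, passing to $W^T\sigma$ adds at most $\frac n2\log(3d/n)$. Given $k$, the vector $W^T\sigma$ is Gaussian with covariance $\delta^2I$. Hence

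$$\mathsf I(x;\sigma)\le\mathsf I(k;\sigma)\le n\log\frac1\delta+Cn\log\frac{3Ld}n.$$

Most of this information concerns $\Pi x$. The vector $N^{-1/2}\sigma$ estimates $\Pi x$ with mean squared error at most $Cd\delta^2$, so (S) gives

$$\mathsf I(\Pi x;\sigma)\ge n\log\frac1\delta-\frac n2\log\frac{Cd}n.$$

Now $\mathsf I(\bar\Pi x;\sigma,\Pi x)=\mathsf I(x;\sigma)-\mathsf I(\Pi x;\sigma)$ and $n/d\to p(L)$. This proves (8).

**Step 4: a first moment.** We show that

$$\operatorname{tr}(N\bar\Pi)\le Cm,\quad\text{with }C\text{ independent of }L.\tag{9}$$

Take $L'>L$, let $\sigma'$ be the corresponding variable from Step 3, and put $Y=(\sigma',\Pi x)$. By the chain rule, $\mathsf I(\bar\Pi x;Y)$ is at most the information in (8) at the threshold $L'$. By (6), we can choose $L'$ so that $\mathsf I(\bar\Pi x;Y)\le m/L^2$.

By (T), there is a standard Gaussian $x'$ in the range of $\bar\Pi$, independent of $Y$, with $\mathbb E|\bar\Pi x-x'|^2\le2m/L^2$. Put $u'=N^{1/2}x'$. Equation (7) at the threshold $L'$ gives, for some function $\chi$,

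$$k=u'+\chi(Y)+e',\qquad\mathbb E|e'|^2\le4m/L+CL'm\delta^2\le5m/L.$$

All but $5m/L$ blocks have $\mathbb E|e'_j|^2\le1$. For these blocks, (5) gives $\mathsf H_0(u'_j)=\mathsf H(\lfloor u_j'\rfloor\mid Y)\le C$, and hence $\mathbb E|u_j'|^2\le C$. Each remaining block has $\mathbb E|u_j'|^2\le rL$. Summing proves (9).

Thus $\int_0^\infty p(L)\,dL=\int\lambda\,d\mu<\infty$. Since $\int^\infty dL/(L\log L)$ diverges, $p(L)L\log L\to0$ along a sequence of thresholds tending to infinity. The function $p\log(3L/p)$ is increasing for $p\le1$, so $L\iota(L)\to0$ along this sequence. By (8), for every $\varepsilon\in(0,1)$ we can therefore fix $L$ such that

$$L\big(n+\mathsf I(\bar\Pi x;\sigma)\big)\le\varepsilon m.\tag{10}$$

**Step 5: a smooth source.** Let $N'=N\bar\Pi+\Pi$, let $\Delta$ be its block diagonal part, and put $\tilde N=\Delta^{-1/2}N'\Delta^{-1/2}$. We have $(N'^{-1})_{jj}\preceq2I$, and hence $\Delta\succeq I/2$. Together with (9), this gives

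$$\tilde N_{jj}=I,\qquad\|\tilde N\|\le2L,\qquad\operatorname{tr}\tilde N^{-1}\le2\operatorname{tr}N'\le Cm.\tag{11}$$

Fix $a\ge1$ and put $\tau=a^6\sqrt L\,\delta$, which is less than one for large $h$. Using fresh randomness, write $\bar\Pi x=\sqrt{1-\tau^2}\,y+\tau g$, where $y$ and $g$ are independent standard Gaussians in the range of $\bar\Pi$. Then $\mathsf I(g;y,\sigma)\le\mathsf I(\bar\Pi x;\sigma)$.

Apply (T) to $g$, and append fresh Gaussian coordinates in the range of $\Pi$. We obtain $g'\sim\mathcal N(0,I_d)$, independent of $(y,\sigma)$, with $\mathbb E|g'-g|^2\le2\varepsilon m/L$ by (10). Define

$$v=\Delta^{-1/2}N'^{1/2}\big(\sqrt{1-\tau^2}\,y+\tau g'\big),\qquad u=\Delta^{-1/2}\sigma+v.$$

We apply Lemma 3.3 to $u$, the matrix $\tilde N$ and the product set $\Delta^{-1/2}K$, with $b=\lceil\sqrt{2ra^3L}\,\rceil$. Three quantities need estimates.

*The distortion.* By (7), the codeword $\Delta^{-1/2}k$ has cost $|\bar\Pi e+\delta\Pi z+\tau(g'-g)|^2$. Hence

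$$\sqrt{\mathbb EF_{\tilde N}(u)}\le\sqrt{\mathbb E|e|^2}+Ca^6\delta\sqrt{\varepsilon m}.$$

*The shifts.* Given $(y,\sigma)$, the vector $u$ is Gaussian with covariance $\tau^2\tilde N$. Since $(\tilde N^{-1})_{jj}\succeq I$,

$$\frac{E_j^T\tilde N_t\tilde N^{-1}\tilde N_tE_j}{(1+t)^2}=\frac{(1+2t)I+t^2(\tilde N^{-1})_{jj}}{(1+t)^2}\preceq(\tilde N^{-1})_{jj}.$$

Pinsker's inequality gives $\omega_j\le C(\ell/\tau)\big(\operatorname{tr}(\tilde N^{-1})_{jj}\big)^{1/2}$. As $\ell\le Ca^{5/2}\sqrt L\,\delta$, it follows from (11) that $ra^2\sum_j\omega_j\le Cm/a$.

*The marginals.* The vector $v$ is Gaussian. Its covariance satisfies $\Omega\preceq\tilde N$ and $\sum_j\operatorname{tr}(I-\Omega_{jj})\le2n$. So $\Omega_{jj}\succeq I/2$ for all $j$ in a set $J$ that omits at most $4n$ blocks. Also $\mathsf I(v;\sigma)\le\mathsf I(y;\sigma)\le\mathsf I(\bar\Pi x;\sigma)$. Applying (B) to $(v_j)_{j\in J}$ with $\kappa=4L$ gives

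$$\sum_{j\in J}\mathsf I(v_j;\sigma)\le4\varepsilon m.$$

For $j\in J$, the expected relative entropy of the law of $v_j$ given $\sigma$, with respect to $\phi$, is at most $\mathsf I(v_j;\sigma)+\operatorname{tr}(I-\Omega_{jj})$. By Pinsker's inequality, the total variation distance between these two laws is at most $C\sqrt\varepsilon$ on average over $\sigma$ and all $j$. Since (4) holds for translates of $\phi$,

$$\frac1m\sum_j\mathbb E\psi_j(u_j)\ge Z_a(\phi)-Ca^2\sqrt\varepsilon.$$

Inserting the three estimates in Lemma 3.3 yields

$$
\Big(1+\frac1a\Big)\left(\sqrt{\frac{\mathbb E|e|^2}{m\delta^2}}+Ca^6\sqrt\varepsilon\right)^2\ \ge\ Z_a(\phi)-Ca^2\sqrt\varepsilon-\frac Ca.
$$

Let $h\to\infty$, then $\varepsilon\to0$, and then $a\to\infty$. □

## 4. An efficient model with overlapping subspaces

In this section $m\ge2$ is fixed and $x\sim\mathcal N(0,\Sigma)$. We work in the eigenbasis of $\Sigma$ and scale so that $\det\Sigma=1$. Zador's random coding constant is

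$$\beta_d=\frac2d\,\Gamma\Big(1+\frac2d\Big)\,\Gamma\Big(1+\frac d2\Big)^{2/d}\Big(1+\frac2d\Big)^{1+d/2}.$$

By Stirling's formula, $\beta_d\to1$. We first give conditions under which sums of random codewords perform like $h^m$ independent codewords.

Write $\Sigma=S_1+\dots+S_m$ with $S_j\succeq0$. Put $c_j=\sqrt{1+2/d}\;g_j+\xi_j$, where $g_j\sim\mathcal N(0,S_j)$ and all the $g_j,\xi_j$ are independent. The perturbations $\xi_j$ may depend on $h$ and are bounded by a deterministic $o(1)$. Below, $J$ ranges over the nonempty proper subsets of $\{1,\dots,m\}$, and $S_J$ and $c_J$ denote sums over $J$.

**Lemma 4.1.** *For all $\eta,\theta>0$ there are $\rho_0,\varepsilon>0$, depending only on $m,r,\eta,\theta$, with the following property. Suppose that for every $J$,*

*(i) the product of the $r|J|$ largest eigenvalues of $S_J$ is at least $\theta$, and*

*(ii) $\limsup_{h\to\infty}h^{|J|}\sup_y\mathbb P(|c_J-y|\le\rho_0\delta)\le\varepsilon$.*

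*Then there are codebooks whose distortion $D$ satisfies $\limsup h^{2/r}D\le d\beta_d+\eta$. Each point of $\mathcal C_j$ is a possible value of $c_j$ or lies in the range of $S_j$.*

*Proof.* Fix a small $\alpha>0$. Let $\mathcal C_j$ contain the origin, a main batch of $\lfloor(1-4\alpha)h\rfloor$ copies of $c_j$, and three reserve batches of $\lfloor\alpha h\rfloor$ copies of $2g_j$. All copies are independent. It suffices to bound the expected distortion. Constants depend only on $m,r,\alpha,\theta$.

Fix $x$ and one of the four batches. Let $X$ count the index tuples in this batch whose sum lies within $\rho\delta$ of $x$, and let $\nu=\mathbb EX$. Each tuple's event is independent of the family of events for tuples that differ from it in every position. If two tuples differ exactly on $J$, we can condition on the codewords of the first. This shows that the joint probabilities of distinct overlapping tuples sum to at most $\nu\,\Xi$, where

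$$\Xi=\sum_Jh^{|J|}\sup_y\mathbb P(|c_J-y|\le\rho\delta).$$

For a reserve batch, $2g_J$ replaces $c_J$.

*Reserve batches.* Let $1\le\rho\le\lambda_{\min}(\Sigma)^{1/2}/\delta$. Projecting on the top $r|J|$ eigenvectors of $S_J$ and using (i) gives $\Xi\le C\rho^{d-r}$. Integrating the density of $\mathcal N(0,4\Sigma)$ over the ball, with opposite points paired, gives $\nu\ge C^{-1}\rho^d\exp(-x^T\Sigma^{-1}x/8)$. By Chebyshev's inequality, $\mathbb P(X=0)\le(1+\Xi)/\nu$. The three batches together give

$$\mathbb P\big(\operatorname{dist}(x,\textstyle\sum_j\mathcal C_j)>\rho\delta\ \big|\ x\big)\le C\rho^{-3}\exp(3x^T\Sigma^{-1}x/8).$$

The right side has finite expectation, even after multiplication by $|x|^2$. The distance never exceeds $|x|$, so distances above $\lambda_{\min}(\Sigma)^{1/2}$ contribute $o(\delta^2)$. Consequently

$$\frac{\mathbb ED}{\delta^2}\le\int_0^{\rho_0}2\rho\;\mathbb P\big(\operatorname{dist}(x,\textstyle\sum_j\mathcal C_j)>\rho\delta\big)\,d\rho+\frac C{\rho_0}+o(1).$$

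*Main batch.* Let $\rho\le\rho_0$. Let $f$ be the density of $\mathcal N(0,(1+2/d)\Sigma)$, and let $v_d$ be the volume of the unit ball. Then $\nu\to(1-4\alpha)^mv_d\rho^df(x)$, and $\nu\le C\rho_0^d$. The Chen–Stein bound [2, Theorem 1], with overlapping tuples as dependency neighborhoods, gives

$$|\mathbb P(X=0)-\exp(-\nu)|\le C\nu^2/h+\nu\,\Xi .$$

By (ii), the upper limit of the integral is therefore at most

$$\Gamma(1+2/d)\;\mathbb E\big[(1-4\alpha)^mv_df(x)\big]^{-2/d}+C\rho_0^{d+2}\varepsilon=(1-4\alpha)^{-2/r}d\beta_d+C\rho_0^{d+2}\varepsilon.$$

Here we used $\mathbb Ef(x)^{-2/d}=2\pi(1+2/d)^{1+d/2}$. Choose $\alpha$ small, then $\rho_0$ large, and then $\varepsilon$ small. □

**Ring quantizers.** Let window $j$ consist of the $r+1$ coordinates $(j-1)r+1,\dots,jr+1$, where coordinate $d+1$ means coordinate $1$. For $c$ supported on a window, let $c^-$ and $c^+$ be its first and last entries there. In a *ring quantizer*, each $\mathcal C_j$ is supported on window $j$, and $c^+$ takes at most $\lceil\log h\rceil+1$ values on $\mathcal C_m$.

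**Theorem 4.2.** *For every $\Sigma$ with $\det\Sigma=1$, there are ring quantizers whose distortion satisfies $\limsup_{h\to\infty}h^{2/r}D\le d\beta_d$.*

*Proof.* Take the $S_j$ diagonal. For $1\le j<m$, split the variance of coordinate $jr+1$ equally between $S_j$ and $S_{j+1}$. Give coordinate $1$ to $S_1$, and give every other coordinate to the one window that contains it. Let $q=\lceil\log h\rceil$. Let $\xi_m$ be supported on coordinate $1$, with value uniform on $\{\sqrt\delta,2\sqrt\delta,\dots,q\sqrt\delta\}$. Set the other $\xi_j$ to zero.

Every $S_J$ has rank at least $r|J|$, so (i) holds for some $\theta>0$. We check that the limit in (ii) is zero for every $\rho_0$.

If some $j<m$ has $j\in J$ and $j+1\notin J$, then $S_J$ has rank at least $r|J|+1$. The probability in (ii) is then $O(\delta^{r|J|+1})$.

Otherwise $J=\{j,\dots,m\}$ with $j\ge2$. The first coordinate of $c_J$ then comes only from $\xi_m$, and is independent of the other coordinates. For large $h$, a ball of radius $\rho_0\delta$ admits at most one of its $q$ values. The probability is then $O(\delta^{r|J|}/q)$.

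Since $h^{|J|}\delta^{r|J|}=1$, Lemma 4.1 applies for every $\eta>0$. □

Theorems 3.5 and 4.2, together with (S), (Z) and $\beta_d\to1$, prove (2).

For a ring quantizer, put $T(c)=|c|^2-2x^Tc$. With $c_{m+1}=c_1$,

$$\Big|x-\sum_jc_j\Big|^2=|x|^2+\sum_jT(c_j)+2\sum_jc_j^+c_{j+1}^-.\tag{12}$$

Fixing $c_m^+$ turns the minimization of (12) into a chain problem, which the following recursion solves exactly.

**Algorithm 1** Exact encoding for a ring quantizer

```
Compute T(c) for every codeword c.
for each value z taken by c⁺ on C_m do
    M_1(c) = T(c) + 2 z c⁻,  for c in C_1
    for j = 2, ..., m do
        M_j(c) = T(c) + min over p in C_{j-1} of [M_{j-1}(p) + 2 p⁺ c⁻],  for c in C_j
    end for
    Record the least M_m(c) among c in C_m with c⁺ = z.
end for
Backtrack from the least recorded value.
```

**Complexity.** Each inner step evaluates the lower envelope of $h$ lines at $h$ points. The slopes and the points do not depend on $x$, so they can be sorted in advance. The step then takes $O(h)$ operations, as in [9]. Encoding takes $O(dh+mh\log h)$ operations after the rotation. The codebooks occupy $(d+m)h$ numbers. By (12), once the table $T$ is built, a distance to a query takes $O(m)$ operations, as in PQ.

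**Comparison with orthogonal PQ on anisotropic data.** Let $\kappa$ be the condition number of $\Sigma$. A linear change of variables gives $D_r(\Sigma)\ge\lambda_{\min}D_r(I)$ and $D_\perp(\Sigma)\le\lambda_{\max}D_\perp(I)$. By Theorem 3.5, oblique subspaces therefore gain at most a factor $\kappa+o(1)$. For large $\kappa$, they reach the random coding constant.

**Theorem 4.3.** *Let $\det\Sigma=1$. Then $\liminf_{h\to\infty}h^{2/r}D_\perp\ge d\gamma_r$. On the other hand, for every $\eta>0$ there is $\kappa_0=\kappa_0(m,r,\eta)$ such that $\kappa\ge\kappa_0$ implies $\limsup_{h\to\infty}h^{2/r}D_r\le d\beta_d+\eta$.*

*Proof.* The first claim is the standard argument of [10]. Let $\Sigma_j$ be the covariance on subspace $j$. By (Z), its optimal $h$-means cost is asymptotic to $r\gamma_r(\det\Sigma_j)^{1/r}\delta^2$. The cost is monotone and homogeneous in $\Sigma_j$, so this holds uniformly over the choice of subspaces. Fischer's inequality gives $\prod_j\det\Sigma_j\ge1$, and the claim follows from the AM–GM inequality.

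For the second claim, fix an orthogonal matrix $O=[O_1\cdots O_m]$ with no vanishing minor; a generic one has this property. Take $S_j=\Sigma^{1/2}O_jO_j^T\Sigma^{1/2}$, which has rank $r$, and $\xi_j=0$. Order the eigenvalues of $\Sigma$ decreasingly, and put $n=r|J|$. Let $O_J$ collect the blocks $O_j$ with $j\in J$. By Cauchy–Binet, the product of the nonzero eigenvalues of $S_J$ is

$$\det(O_J^T\Sigma O_J)\ge c\,\lambda_1\cdots\lambda_n=c\prod_{i\le n<l}(\lambda_i/\lambda_l)^{1/d}\ge c\,\kappa^{1/d},$$

where $c>0$ depends only on $O$. So (i) holds with $\theta=c$, and the quantity in (ii) is at most $C\rho_0^n\kappa^{-1/(2d)}$. Lemma 4.1 applies once $\kappa$ is large. □

## 5. Numerical values

We report no experiments, but the constants are explicit. The table gives the limiting ratio of distortion to Shannon's bound for isotropic data with $d=128$. It uses $Q_1=1/12$, $Q_2=5/(18\sqrt3)$ and the ball bound $Q_r\ge\frac r{r+2}v_r^{-2/r}$ [12].

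| $r$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Dimension $r$, orthogonal or oblique | 2.72 | 2.02 | ≥ 1.59 | ≥ 1.35 | ≥ 1.20 |
| Dimension $r+1$, ring | ≤ 1.05 | ≤ 1.05 | ≤ 1.05 | ≤ 1.05 | ≤ 1.05 |

## 6. Summary

For isotropic Gaussian data and large codebooks, PQ loses accuracy because its subspaces are linearly independent. Requiring them to be orthogonal adds no further loss. One shared coordinate between consecutive codebooks removes the loss in high dimension and keeps exact encoding cheap. For strongly anisotropic data, orthogonality itself becomes costly.

The lattice inequalities hold exactly in every dimension. The other theorems concern $h\to\infty$ with $r$ fixed, and they give no numerical guarantee at practical sizes such as $h=256$. We leave open whether $D_r(m,h)=D_\perp(m,h)$ holds for isotropic Gaussian data at every finite $h$.
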